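# Discrepancies Leave a Trace: The Sample Complexity of Linear Representational Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) is a standard way to compare two learned representations up to linear changes of coordinates. Its empirical scores are uninformative when the number of inputs $N$ is at most the width, and they remain heavily biased well beyond that point. We determine how many inputs are needed to estimate the population score. Our starting point is an idea from weak-to-strong generalization: the discrepancy between two feature spaces acts as independent noise. For Gaussian representations of widths $p\le q$ with unknown covariances, we obtain the minimax risk for the mean squared canonical correlation, up to universal constants, for every $(N,p,q)$. A closed-form estimator has error $O\big(((N-q)\min\{p,N-p\})^{-1/2}\big)$ whenever $N>q$, so $q+O(1/\epsilon)$ inputs give accuracy $\epsilon\ge 1/q$ at equal widths. Below the width, we find the exact leading constant of the risk. At equal widths, nontrivial estimation begins at half the width. For proportional widths, the same constant governs every continuous monotone CCA score, and consistency above the width extends to non-Gaussian representations.

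## 1 Introduction

Deciding whether two models have learned the same features is a basic task in interpretability, transfer learning and neuroscience. A linear probe is unaffected by an invertible linear transformation of its input, so it is natural to compare representations up to such transformations. This leads to scores based on canonical correlations (Raghu et al., 2017; Morcos et al., 2018).

The main obstacle to using these scores is their *sample complexity*. Kornblith et al. (2019) showed that any statistic with this invariance degenerates once the width reaches the number of inputs. This was a principal argument for replacing CCA with centered kernel alignment (CKA). Above the width, the usual score is still inflated: two independent representations of width $d$ have expected empirical similarity $d/N$. These facts leave two questions open:

> *How many inputs beyond the width are needed to measure linear similarity accurately?*
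>
> *Is the width a barrier for the population quantity, or only for invariant statistics?*

We answer both questions for Gaussian representations with arbitrary unknown covariances. Let the widths be $p\le q$, and let $D$ be the sum of the squared population canonical correlations. The usual similarity score is $D/p$.

Our analysis builds on two observations of Dong et al. (2025), who call $D$ the *correlation dimension* of a student and a teacher. First, the part of the teacher's features outside the student's span behaves as independent noise. Second, regression on $N$ inputs keeps the overlap but only a fraction $p/N$ of this noise, so that it retains the energy $D+\frac pN(q-D)$. Thus all canonical angles enter through the single number $D$.

That energy is measured after whitening by the population covariance, which cannot be estimated accurately when $N\approx q$. We prove an observable counterpart. If $Q_X,Q_Y$ project onto the orthogonal complements of the column spaces of the two feature matrices, then for every $N>q$,

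$$
\operatorname{tr}(Q_XQ_Y)=\frac{(N-p)(N-q)}{N-D}\,(1+\xi),\qquad 
\mathbb E|\xi|\lesssim\sqrt{\frac{p}{N(N-p)(N-q)}} .
$$

Solving for $D$ gives our estimator.

> *The overlap of the two residual spaces reveals the overlap of the two feature spaces, even when the residual spaces are tiny.*

For intuition, suppose that the representations share exactly $D$ coordinates and are otherwise independent. Both residual spaces avoid the shared columns. They are therefore independent random subspaces, of dimensions $N-p$ and $N-q$, inside a space of dimension $N-D$. As in capture–recapture sampling, their overlap determines the size of the space that contains them. We show that the same calculation is accurate for arbitrary canonical angles.

The paper makes three contributions.

- We give a finite-sample bound for this estimator, valid from $N=q+1$ onward, and show that it is optimal among invariant estimators (Section 3.1).
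- We determine the minimax risk among all estimators for every $(N,p,q)$, with the exact leading constant below the width (Sections 3.1 and 3.3).
- We extend consistency to non-Gaussian features and to the whole canonical spectrum. This yields the exact asymptotic minimax risk of every continuous monotone CCA score (Section 3.2).

### 1.1 Related works

**Estimating representational similarity.** Boix-Adserà et al. (2022) give sample guarantees for GULP, a ridge-regularized version of the CCA distance. Their guarantees need positive regularization. Pospisil et al. (2024) point out the lack of statistical theory for similarity estimators, and analyze plug-in and moment estimators of shape distances. Chun et al. (2025) correct the sampling bias of CKA, and Kang et al. (2025) study the effect of subsampling neurons. These works do not give the minimax risk of a linearly invariant score.

**High-dimensional CCA.** The limiting spectrum of sample canonical correlations is known under independence (Wachter, 1980), finite-rank dependence (Bao et al., 2019), and dependence of arbitrary rank (Bai et al., 2022; Zhang, 2023). The last result is closest to ours. It assumes $\lim(p+q)/N<1$, a linear model with independent entries, and correlations bounded away from one. In that range, equation (7) below describes the same limit. Our Theorems 1 and 2 are nonasymptotic and include the range $N<p+q$, where the transitions in sample complexity occur.

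**Weak-to-strong generalization.** Dong et al. (2025) treat the correlation dimension as given and use it to compute a student's variance. We use their decomposition into overlap and discrepancy to recover this dimension from data. Appendix A credits further related results and techniques.

### 1.2 Notations

For a matrix $A$, let $A^\dagger$ be its pseudoinverse, $P_A=AA^\dagger$, and $Q_A=I-P_A$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. For a random variable, $|\xi|_r=(\mathbb E|\xi|^r)^{1/r}$. The Wishart law is $\mathcal W_r(n,\Sigma)$, and $a_+=\max\{a,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. Throughout,

$$m=N-p,\qquad k=N-q,\qquad L=(p-N)_++(q-N)_+ .$$

## 2 Problem setup

Two models map a random input to features $x\in\mathbb R^p$ and $y\in\mathbb R^q$, where $1\le p\le q$. We observe $N$ independent pairs, stacked as $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^{N\times q}$.

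### 2.1 Measures for similarity

**Assumption 1 (Gaussian features).** The pair $(x,y)$ is centered and jointly Gaussian. The marginal covariances $\Sigma_x,\Sigma_y$ are invertible. The joint covariance is otherwise arbitrary and unknown.

**Definition 1 (CCA scores).** The canonical correlations $\rho_1\ge\dots\ge\rho_p$ are the singular values of $\Sigma_x^{-1/2}\,\mathbb E[xy^\top]\,\Sigma_y^{-1/2}$. The correlation dimension is $D=\sum_a\rho_a^2$. More generally, $D_f=\sum_af(\rho_a)$, where $f$ is continuous and nondecreasing with $f(0)=0$ and $f(1)=1$.

The ratio $D/p$ is the population version of the score $R^2_{\mathrm{CCA}}$. Taking $f(\rho)=\rho$ makes $D_f/p$ the mean canonical correlation.

### 2.2 Plug-in and residual estimators

We consider three estimators.

(a) The **plug-in estimator** is $\operatorname{tr}(P_XP_Y)$, the sum of the squared sample canonical correlations.

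(b) The **residual estimator**, defined for $N>q$, is

$$\widehat D=N-\frac{mk}{T}\ \text{ clipped to }[0,p],\qquad T=\operatorname{tr}(Q_XQ_Y)=N-p-q+\operatorname{tr}(P_XP_Y).$$

(c) A **truncated estimator** deletes some coordinates of $x$ and $y$ and then applies (b).

An estimator is *invariant* if it is unchanged by $(X,Y)\mapsto(XA,YB)$ for all invertible $A,B$. Equivalently, it is a function of $(P_X,P_Y)$. Estimators (a) and (b) are invariant, while (c) is not.

### 2.3 Metrics for estimation performance

The minimax risk is

$$\mathbf{Risk}=\inf_{\widetilde D}\ \sup\ \mathbb E|\widetilde D-D|,$$

where the supremum is over all laws in Assumption 1. We write $\mathbf{Risk}_{\rm inv}$ when the infimum is restricted to invariant estimators, and $\mathbf{Risk}_f$ when the target is $D_f$. Guessing $p/2$ shows that all three are at most $p/2$.

## 3 Main results

### 3.1 Estimation errors

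We begin with the residual estimator.

**Theorem 1 (Residual estimator (B.1)).** Under Assumption 1, for every $N>q$,

$$
\mathbb E\left|\frac{(N-D)\,T}{mk}-1\right|\lesssim\sqrt{\frac{p}{Nmk}},
\qquad
\mathbb E|\widehat D-D|\lesssim\sqrt{\frac{pN}{(N-p)(N-q)}} .
$$

**Remark 1 (A few correlations suffice).** When $p=q=d$ and $N=d+k$ with $k\le d$, at least $d-k$ sample canonical correlations equal one, whatever the population. The remaining $k$ determine $D/d$ to accuracy $O(1/k)$, however large $d$ is.

No invariant estimator improves on this rate.

**Proposition 1 (Invariant estimators (B.3)).** If $N\le q$, then $\mathbf{Risk}_{\rm inv}=p/2$. If $N>q$, then $\mathbf{Risk}_{\rm inv}\asymp\sqrt{pN/(mk)}$.

The first statement is the obstruction of Kornblith et al. (2019), expressed as a risk. The second shows how quickly it disappears. For example, when $q=2p$, adding one input to $N=q$ reduces the error in $D/p$ from $1/2$ to $O(p^{-1/2})$.

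Estimators that are not invariant can do better. Deleting a coordinate changes $D$ by at most one and adds a residual dimension. The next theorem shows that this trade-off determines the minimax risk.

**Theorem 2 (Minimax risk (B.2)).** For any $N\ge1$ and $p\le q$, let $\delta_*>(q-N)_+$ be the unique solution of

$$\delta_*^2\,(N-p+\delta_*)(N-q+\delta_*)=pN .$$

Then, for a universal constant $C$:

(a) $\mathbf{Risk}\asymp\min\{p,\delta_*\}$.

(b) $\frac12\min\{p,L\}\le\mathbf{Risk}\le\frac12\min\{p,L\}+C\sqrt p$.

Consequently, as $p\to\infty$, the score $D/p$ is uniformly consistently estimable if and only if $(q-N)_+=o(p)$.

### 3.2 General features and general scores

For proportional dimensions, Gaussianity can be replaced with concentration.

**Assumption 2 (Concentrated features).** Along a sequence with $N\to\infty$, there is a constant $c>0$ with $cN\le p\le q\le(1-c)N$. After whitening the centered features $x$ and $y$ separately:

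(i) The vector $u=(x,y)$ satisfies $\sup_{\|H\|\le1}\mathbb E|u^\top Hu-\mathbb E u^\top Hu|=o(N)$.

(ii) With probability tending to one, every matrix obtained by deleting one row of $X$ or $Y$ has smallest singular value at least $c\sqrt N$.

Gaussian pairs satisfy these conditions. So do layers $x=\sigma(W_1g)$ and $y=\sigma(W_2g)$, where $g$ is standard Gaussian, each $W_i$ has orthonormal rows, and $\sigma$ is a fixed Lipschitz activation normalized to mean zero and variance one. In both cases, (i) follows from the Gaussian Poincaré inequality. Condition (ii), for small enough $c$, follows from Rudelson and Vershynin (2009, Theorem 1.1) and a union bound.

**Theorem 3 (Canonical spectrum (Appendix C)).** Under Assumption 2, $(\widehat D-D)/p\to0$ in probability. Moreover, there is an invariant estimator $\widehat\mu$ of $\mu=\frac1p\sum_a\delta_{\rho_a}$ whose Wasserstein-1 distance from $\mu$ tends to zero in probability.

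Returning to Gaussian features, the constant in Theorem 2(b) applies to every score in Definition 1.

**Corollary 1 (All monotone CCA scores (Appendix C)).** Fix $f$. If $p\to\infty$ and $q/p$ stays bounded, then uniformly in $N$,

$$\mathbf{Risk}_f/p=\tfrac12\min\{1,L/p\}+o(1).$$

### 3.3 Equal widths: a case study

Take $p=q=d$. Then $L=2(d-N)_+$ and $\delta_*(N-d+\delta_*)=\sqrt{dN}$. Under independence, the plug-in estimator has mean $d^2/N$ when $N\ge d$. The worst-case errors for $D/d$ are therefore as follows.

| Sample size | Plug-in | Best invariant | Best overall |
|---|---|---|---|
| $N\le d/2$ | $\ge1/2$ | $1/2$ | $1/2$ |
| $d/2<N\le d$ | $\ge1/2$ | $1/2$ | $1-N/d+O(d^{-1/2})$ |
| $d<N\le d+\sqrt d$ | $\ge d/N$ | $\asymp 1/(N-d)$ | $\asymp d^{-1/2}$ |
| $d+\sqrt d<N\le2d$ | $\ge d/N$ | $\asymp1/(N-d)$ | $\asymp1/(N-d)$ |
| $N>2d$ | $\ge d/N$ | $\asymp(Nd)^{-1/2}$ | $\asymp(Nd)^{-1/2}$ |

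**Case I: moderate accuracy.** For $d^{-1/2}\ll\epsilon<1/2$, the optimal number of inputs is $(1-\epsilon)d+O(\sqrt d)$. It is below the width.

**Case II: high accuracy.** For $1/d\le\epsilon\ll d^{-1/2}$, the optimal number is $d+\Theta(1/\epsilon)$. For $\epsilon\le1/d$, it is $\Theta(1/(d\epsilon^2))$. The residual estimator attains both.

In either case, the plug-in estimator needs at least $d/\epsilon$ inputs.

## 4 Limitations and future directions

We have determined the sample complexity of the mean squared canonical correlation for Gaussian representations. The width is a sharp barrier for invariant statistics, but the population score can be estimated to fixed accuracy from fewer inputs.

The lower bounds for general estimators use marginal covariances with unbounded condition numbers. Assuming good conditioning changes the problem, as is already known for $p=1$ (Kong and Valiant, 2018). Proposition 1 is unaffected, since the risk of an invariant estimator does not depend on conditioning.

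For non-Gaussian features and for scores other than $D/p$, our results are asymptotic and give no convergence rates. We also report no experiments. Trained networks may have heavy-tailed features that violate Assumption 2, and a robust version of the residual estimator would be useful in that setting.

# Appendices

## A Additional related works

**Explained variance and canonical directions.** For $p=1$, $D$ is the squared multiple correlation. Olkin and Pratt (1958) give an unbiased estimator, while Verzelen and Gassiat (2018) and Kong and Valiant (2018) study its estimation in high dimensions. Gao et al. (2019) and Ma and Li (2020) obtain rates for leading canonical directions, which are a different target.

**Techniques.** Factors of the form $1/(N-D)$ appear for least squares fits that share a subset of independent coordinates (LeJeune et al., 2020). Lemma 6 follows the second-moment approach of Ramdas et al. (2016), with a full-rank prior in place of their rank-one prior. The spectrum estimator in Appendix C adapts El Karoui's (2008) idea of fitting a random matrix equation.

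## B Proofs in Section 3.1

We use the following standard facts, where $G$ is an $n\times r$ standard Gaussian matrix.

- **(G1)** For fixed $B$, $\big|\,\|GB\|\,\big|_8\lesssim\sqrt n\|B\|+\|B\|_F$ (Halko et al., 2011, Propositions 10.1 and 10.3).
- **(G2)** If $n-r\ge16$, then $\big|\,\|G^\dagger\|\,\big|_8\lesssim\sqrt n/(n-r)$ (Halko et al., 2011, Proposition 10.4), and $\mathbb E(G^\top G)^{-1}=I/(n-r-1)$.
- **(G3)** If $W\sim\mathcal W_p(N,I)$ and $E$ is a fixed $r\times p$ matrix of rank $r$, then $(EW^{-1}E^\top)^{-1}\sim\mathcal W_r(N-p+r,(EE^\top)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).

### B.1 Proof of Theorem 1

By invariance, assume $\Sigma_x=I$, $\Sigma_y=I$ and $\mathbb E[xy^\top]=R=[\operatorname{diag}(\rho),0]$. Splitting either representation into overlap and discrepancy gives

$$
Y=XR+Z(I-R^\top R)^{1/2},\qquad X=YR^\top+Z'\Omega,\quad \Omega=(I-RR^\top)^{1/2}. \tag{1}
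$$

Here $Z,Z'$ are standard Gaussian, $Z$ is independent of $X$, and $Z'$ is independent of $Y$.

Set $\Delta=N-D$ and $T_0=mk/\Delta$, and note that $k\le m\le\Delta\le N$. Let $B=(I-R^\top R)^{1/2}R^\top$. Then $\|B\|\le1$ and $v:=\|B\|_F^2\le p-D\le\min\{p,\Delta\}$. Define

$$\zeta=\operatorname{tr}(R^\top X^\dagger Y)-D=\operatorname{tr}(BX^\dagger Z),\qquad \Xi=Q_XYR^\top X^\dagger=Q_XZBX^\dagger .$$

Let $u_1,\dots,u_k$ be an orthonormal eigenbasis of $Q_YQ_XQ_Y$ on the range of $Q_Y$, with eigenvalues $t_i\in[0,1]$. Then $T=\sum_it_i$, $\|Q_Xu_i\|^2=t_i$ and $\|P_Xu_i\|^2=1-t_i$. Finally, let

$$S=\sum_it_i(1-t_i)=\|P_XQ_YQ_X\|_F^2,\qquad \eta_1=\operatorname{tr}(\Xi Q_Y),\qquad \eta_2=\sum_it_i\,u_i^\top\Xi u_i .$$

**Lemma 1 (Exact identity).** For every smooth $g$,

$$\mathbb E\big[g(T)\,(\Delta T-mk-\zeta T-\eta_1)\big]=2\,\mathbb E\big[g'(T)(S+\eta_2)\big].$$

*Proof.* Let $F=Q_YQ_XY$, so that $\sum_{i,b}Y_{ib}F_{ib}=0$. Let $\partial_{ib}$ be the derivative in the direction $(\dot X,\dot Y)=(e_ie_b^\top R^\top,e_ie_b^\top)$. Gaussian integration by parts gives

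$$0=\mathbb E\sum_{i,b}\partial_{ib}\big(g(T)F_{ib}\big). \tag{2}$$

To justify (2), use the independent variables $(X,Z)$. On almost every coordinate line, the entries of $Q_X,Q_Y$ are bounded rational functions and hence extend smoothly. The derivatives are bounded by a multiple of $(1+\|Y\|)(1+\|X^\dagger\|+\|Y^\dagger\|)$. This is integrable: the diagonal entries of $(Y^\top Y)^{-1}$ have law $1/\chi^2_{k+1}$, so $\|Y^\dagger\|$ has a finite moment of order $3/2$, and the same holds for $X$.

The derivative of a residual projector is $\dot Q_A=-Q_A\dot AA^\dagger-(Q_A\dot AA^\dagger)^\top$. The three factors of $F$ therefore contribute to $\sum_{i,b}\partial_{ib}F_{ib}$ as follows:

$$
\begin{aligned}
Q_Y:&\quad -k\operatorname{tr}(Y^\dagger Q_XY)-\operatorname{tr}(Y^\dagger Q_YQ_XY)=-k(m-T),\\
Q_X:&\quad -T\operatorname{tr}(R^\top X^\dagger Y)-\operatorname{tr}(R^\top X^\dagger Q_YQ_XY)=-(D+\zeta)T-\eta_1,\\
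Y:&\quad qT .
\end{aligned}
$$

Their sum is $\Delta T-mk-\zeta T-\eta_1$. Next, $\sum_{i,b}F_{ib}\partial_{ib}T$ is the derivative of $T$ in the direction $(FR^\top,F)$. It equals

$$-2\operatorname{tr}(Q_XQ_YQ_XP_Y)-2\operatorname{tr}(Q_YQ_XQ_Y\Xi)=-2S-2\eta_2 .$$

Substituting into (2) proves the lemma. ∎

**Lemma 2 (Remainders).** We have $|T|_2\lesssim T_0$. If $m\ge16$, then also

$$\mathbb ES+\mathbb E|\eta_2|\lesssim S_0:=k\min\{m,p\}/\Delta .$$

*Proof.* **Case $m\ge p$.** Here $m\asymp\Delta\asymp N$ and $T\le k\le2T_0$. Since $u_i^\top Y=0$,

$$u_i^\top\Xi u_i=-(P_Xu_i)^\top YR^\top X^\dagger(P_Xu_i).$$

Hence $|\eta_2|\le\|Y\|\|X^\dagger\|S$. Also,

$$S\le\operatorname{tr}(P_XQ_Y)\le\|X^\dagger\|^2\|Q_YX\|_F^2 .$$

By (1), $\|Q_YX\|_F^2$ is a sum of $\chi_k^2$ variables with weights $1-\rho_a^2$, so its $L^2$ norm is at most $\sqrt3\,kp$. Hölder's inequality with (G1) and (G2) gives $\mathbb ES+\mathbb E|\eta_2|\lesssim kp/N\le S_0$.

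**Case $m<p$.** We first show that

$$|t_{\max}|_2\lesssim m/\Delta. \tag{3}$$

Put $s=p-D=\operatorname{tr}\Omega^2$, so that $\Delta=m+s$. If $s\le C_0m$ for a large constant $C_0$, then (3) follows from $t_{\max}\le1$. Assume $s>C_0m$.

Let $V$ be an orthonormal basis of the range of $Q_Y$, chosen as a function of $Y$. By (1), $V^\top X=G\Omega$, where $G=V^\top Z'$ is standard Gaussian and independent of $H=X^\top P_YX$. The matrix $H$ is invertible almost surely. Indeed, given $Y$, the columns of $P_YX$ are independent, and each is either its own column of $Y$ or has a density on the $q$-dimensional range of $Y$.

Since $X^\top X=H+\Omega G^\top G\Omega$, the Woodbury identity gives

$$V^\top Q_XV=(I+G\Omega H^{-1}\Omega G^\top)^{-1}.$$

Replace $G$ on the right by a copy $G'$ independent of $(X,Y)$, which preserves the law. Because $H\preceq X^\top X$, the variable $t_{\max}$ is stochastically dominated by

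$$\min\Big\{1,\ \lambda_{\min}\big(E(X^\top X)^{-1}E^\top\big)^{-1}\Big\},\qquad E=G'\Omega .$$

Bernstein's inequality on a $1/4$-net of the sphere shows that $EE^\top\succeq(s/2)I$, except with probability $2\cdot9^ke^{-cs}\lesssim s^{-2}$. On this event, (G3) bounds the dominating variable in law by $(2/s)\|G''\|^2$, where $G''$ is $(m+k)\times k$ standard Gaussian. Thus $\mathbb Et_{\max}^2\lesssim m^2/s^2$, which proves (3).

Since $S\le T\le kt_{\max}$, the claims about $S$ and $T$ follow. Note that $S_0=T_0$ in this case.

It remains to bound $\eta_2$. The norm $\|\Xi\|$ has the law of $\|GBX^\dagger\|$, where now $G$ is $m\times q$ standard Gaussian and independent of $X$. Given $G$, choose an $m\times p$ matrix $E$ with orthonormal rows whose row space contains that of $GB$. Then $\|GBX^\dagger\|\le\|GB\|\|EX^\dagger\|$. By (G3), the last factor is distributed as the norm of the pseudoinverse of a $2m\times m$ Gaussian matrix. So (G1) and (G2) give

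$$\big|\,\|\Xi\|\,\big|_4\lesssim(\sqrt m+\sqrt v)/\sqrt m\lesssim\sqrt{\Delta/m}.$$

Because $\Xi=Q_X\Xi$, we have $|\eta_2|\le k\|\Xi\|t_{\max}^{3/2}$. Hölder's inequality and (3) yield $\mathbb E|\eta_2|\lesssim k(\Delta/m)^{1/2}(m/\Delta)^{3/2}=S_0$. ∎

*Proof of Theorem 1.* If $m<16$, then $p/(Nmk)\gtrsim1$, and the first bound follows from $|T|_2\lesssim T_0$.

Suppose $m\ge16$. Conditioning on $X$ and using (G2) gives

$$\mathbb E\zeta^2=\frac v{m-1},\qquad \mathbb E\|\Xi\|_F^2=\frac{mv}{m-1}.$$

Since $\Xi=Q_X\Xi P_X$, we also have $|\eta_1|\le\|\Xi\|_F\sqrt S$.

Let $h=\sqrt{S_0/\Delta}$ and $g(t)=(t-T_0)/\sqrt{(t-T_0)^2+h^2}$. Then $|g|\le1$, $|g'|\le1/h$, and $g(t)(t-T_0)\ge|t-T_0|-h$. Lemmas 1 and 2 give

$$\Delta\big(\mathbb E|T-T_0|-h\big)\lesssim T_0\sqrt{v/m}+\sqrt{vS_0}+S_0/h .$$

Each term on the right is at most $\Delta h=\sqrt{k\min\{m,p\}}$. For the first, use $k\le\Delta$ and $vm\le\Delta\min\{m,p\}$. For the second, use $v\le\Delta$. The third equals $\Delta h$. Since $\min\{m,p\}\le2mp/N$,

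$$\mathbb E|T/T_0-1|\lesssim h/T_0\le\sqrt{2p/(Nmk)} .$$

Finally, $N-\widehat D=mk/\widetilde T$, where $\widetilde T$ is $T$ clipped to $[mk/N,k]$. This interval contains $T_0$, so

$$|\widehat D-D|=(N-\widehat D)\,|1-\widetilde T/T_0|\le N\,|1-T/T_0|. \tag{4}$$

This proves the second bound. ∎

### B.2 Proof of Theorem 2

If $N\le q$, then $\delta_*\ge1$. This is immediate for $N<q$, and for $N=q$ it follows from $pq\ge q-p+1$.

**Lemma 3 (Deleting coordinates).** Deleting one coordinate of $x$ or $y$ decreases $D_f$ by an amount in $[0,1]$.

*Proof.* Whiten by Gram–Schmidt, with the deleted coordinate placed last. The whitened cross-covariance then loses one row or column. Its singular values, padded with zeros, interlace: $\rho_a\ge\rho_a'\ge\rho_{a+1}$. Apply $f$ and sum. ∎

**Upper bound in (a).** If $\delta_*<1$, then $N>q$ and $\sqrt{pN/(mk)}\le2\delta_*$, so Theorem 1 applies. Otherwise, let $j=\lceil\delta_*\rceil\le2\delta_*$. If $j\ge p$, use the constant estimator. If $j<p$, delete $j$ coordinates from each representation. By Lemma 3 and Theorem 1, the error is at most a constant times

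$$j+\sqrt{\frac{pN}{(m+j)(k+j)}}\le3\delta_* .$$

**Upper bound in (b).** Let $j=\lceil\sqrt p\rceil$. If $N\le j$, then $L\ge p-j$ and the constant estimator suffices. Otherwise, keep $p'=\min\{p,N-j\}$ and $q'=\min\{q,N-j\}$ coordinates, apply the residual estimator, and add $L/2$.

At most $L+2j$ coordinates are deleted, so the deterministic error is at most $L/2+2j$. The stochastic error is $O(\sqrt p)$ by Theorem 1, because

$$\frac{p'N}{(N-p')(N-q')}\le\frac pj\Big(1+\frac pj\Big)\le2p .$$

For the lower bounds, split the coordinates as $x=(x',x'')$ and $y=(y',y'')$, allowing empty blocks. Define the reduced observation

$$\mathcal O=(X',\,Y',\,Q_{X'}X'',\,Q_{Y'}Y'').$$

Unknown covariances can hide everything else.

**Lemma 4 (Hiding).** Consider two priors on Gaussian models, under which $D_f=0$ and $D_f=\theta$ respectively. If the resulting laws of $\mathcal O$ have total variation distance $\tau$, then $\mathbf{Risk}_f\ge\theta(1-\tau)/2$.

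*Proof.* Extend each prior by drawing independent standard Gaussian matrices $A_1,A_2$. Replace $x''$ with $x''+tA_1^\top x'$ and $y''$ with $y''+tA_2^\top y'$. These invertible maps preserve the canonical correlations. The second block of $X$ becomes

$$Q_{X'}X''+X'(tA_1+X'^\dagger X'').$$

Given the original data, the laws of $tA_1+X'^\dagger X''$ and $tA_1$ are within total variation distance $\min\{1,\|X'^\dagger X''\|_F/t\}$. The expectation of this bound vanishes as $t\to\infty$. The same argument applies to $Y$.

Up to a vanishing error, the observed data are therefore generated from $\mathcal O$ by the same Markov kernel under both priors. Their laws are at distance at most $\tau+o(1)$. Le Cam's inequality, $\mathbb E_0|\widetilde D|+\mathbb E_1|\widetilde D-\theta|\ge\theta(1-\mathrm{TV})$, completes the proof. ∎

**Lower bound in (b).** Let $x'$ and $y'$ consist of the first $\min\{p,N\}$ and $\min\{q,N\}$ coordinates. If $x''$ is nonempty, then $Q_{X'}=0$, and likewise for $y$. So $\mathcal O$ reduces to $(X',Y')$.

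In the first model, all coordinates are independent standard Gaussians. For the second, match as many coordinates of $x'$ as possible to coordinates of $y''$. Then match each coordinate of $x''$ to an unused coordinate of $y$, which is possible because $p\le q$. This gives $\min\{p,L\}$ pairs. Make matched coordinates equal and leave everything else independent.

No pair joins $x'$ to $y'$, so $\mathcal O$ has the same law in both models. All canonical correlations are zero or one. Hence, for every $f$,

$$\mathbf{Risk}_f\ge\tfrac12\min\{p,L\}. \tag{5}$$

The lower bound in (a) needs a randomized alternative and the following integral.

**Lemma 5.** Let $A$ be the leading $a\times a$ block of a Haar orthogonal $b\times b$ matrix. Let $z_1,\dots,z_r\in[0,1/2]$ have sum $\sigma$, with $\sigma^2\le b/8$. Then

$$\mathbb E\prod_i\det(I-z_iA)^{-1}\le\exp(4a\sigma^2/b).$$

*Proof.* We use three classical identities for Schur polynomials (James, 1964; Macdonald, 1995, §§I.4, I.5, VII.2, VII.3). The first two are

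$$\prod_i\det(I-z_iA)^{-1}=\sum_\lambda s_\lambda(z)s_\lambda(A),\qquad \sum_\kappa s_{2\kappa}(z)=\prod_{i\le j}(1-z_iz_j)^{-1}.$$

The third says that $\mathbb Es_\lambda(A)=0$ unless $\lambda=2\kappa$ for a partition $\kappa$ with at most $a$ rows. In that case,

$$\mathbb Es_{2\kappa}(A)=\prod_{(i,j)\in\kappa}\frac{a+2j-i-1}{b+2j-i-1}.$$

The first series converges uniformly, since $|s_\lambda(A)|\le s_\lambda(I_a)$.

List the $n$ cells of $\kappa$ row by row, with indices $l=0,\dots,n-1$. The cell with index $l$ satisfies $2j-i-1\le2l$. Since $(a+t)/(b+t)$ is nondecreasing in $t$,

$$\mathbb Es_{2\kappa}(A)\le\prod_{l<n}\frac{a+2l}{b+2l}=\mathbb E\beta^n\le\mathbb E(\chi_a^2/b)^n .$$

Here $\beta\sim\mathrm{Beta}(a/2,(b-a)/2)$, with $\beta=1$ if $a=b$. As $s_{2\kappa}(z)\ge0$, the desired expectation is at most

$$\mathbb E\prod_{i\le j}(1-\beta z_iz_j)^{-1}\le\mathbb Ee^{2\beta\sigma^2}\le(1-4\sigma^2/b)^{-a/2}\le e^{4a\sigma^2/b}. \qquad ∎$$

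**Lemma 6 (Correlation within a block).** For integers $1\le a\le p$ and $1\le b\le q$, put $m'=(m+a)_+$ and $k'=(k+b)_+$. With the convention $1/0=\infty$,

$$\mathbf{Risk}\ge\theta/4,\qquad \theta=\frac1{20}\min\Big\{a,\ b,\ \frac{N\sqrt{ab}}{m'k'}\Big\}.$$

*Proof.* The argument is symmetric in the two representations, so assume $a\le b$. Take $x''\in\mathbb R^a$ and $y''\in\mathbb R^b$. Let $x'$, $y'$ and $(x'',y'')$ be independent, with $\Sigma_x=I$ and $\Sigma_y=I$. The cross-covariance $\Theta$ of $x''$ and $y''$ is zero under the first prior. Under the second, it is $\sqrt{\theta/a}$ times a uniform matrix with orthonormal rows, so that $D=\theta$.

Condition on $(X',Y')$. Let $U,V$ be orthonormal bases of the two residual spaces, which have dimensions $m',k'$, and put $M=U^\top V$. Given $\Theta$, the matrices $U^\top X''$ and $V^\top Y''$ are standard Gaussian with cross-covariance $M\otimes\Theta$.

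For a pair of standard Gaussian vectors with cross-covariance $K$, where $\|K\|<1$, let $\mathcal L_K$ be the likelihood ratio against independence. A Gaussian integral gives $\mathbb E_0[\mathcal L_K\mathcal L_{K'}]=\det(I-KK'^\top)^{-1}$. For independent draws $\Theta,\Theta'$, the product $\Theta\Theta'^\top$ has the law of $(\theta/a)A$, with $A$ as in Lemma 5. The conditional $\chi^2$ divergence thus satisfies

$$1+\chi^2=\mathbb E\prod_i\det(I-z_iA)^{-1},$$

where the $z_i$ are the eigenvalues of $(\theta/a)MM^\top$.

The residual spaces are independent and uniform, so $\mathbb E\|M\|_F^2=m'k'/N$. By Markov's inequality, $\sum_iz_i\le\frac15\sqrt{b/a}$ with probability at least $3/4$. On this event, Lemma 5 gives $\chi^2\le e^{4/25}-1<1/4$, so the conditional total variation distance is at most $1/4$. The unconditional distance is at most $1/2$, and Lemma 4 applies. ∎

**Lower bound in (a).** If $N\le q/2$, then (5) gives $\mathbf{Risk}\ge p/4$.

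If $N\ge2q$, then $\delta_*\le2\sqrt{p/N}$. Compare the whitened models with all correlations equal to $1/2$ and all equal to $1/2+c/\sqrt{Np}$. Their $N$-sample KL divergence is $O(c^2)$, and their values of $D$ differ by at least $c\sqrt{p/N}$. Le Cam's inequality with a small constant $c$ gives the claim.

Now suppose $q/2<N<2q$. Put $\bar m=m+\delta_*$ and $\bar k=k+\delta_*$, and apply Lemma 6 with

$$a=\min\{p,\lfloor\delta_*+\bar m\rfloor\},\qquad b=\min\{q,\lfloor\delta_*+\bar k\rfloor\}.$$

Both quantities inside the floors are at least one. Hence $a,b\ge\frac12\min\{p,\delta_*\}$. Also, $m'\le2\bar m$ and $k'\le2\bar k$.

If $a=p$, then $m'=N$ and $Na/m'^2=p/N\ge p/(2\bar m)$. If $a<p$, then $a\ge\bar m/2$ and $Na/m'^2\ge N/(8\bar m)\ge p/(16\bar m)$. In the same way, $Nb/k'^2\ge q/(16\bar k)$. Therefore

$$\frac{N\sqrt{ab}}{m'k'}\ge\frac1{16}\sqrt{\frac{pq}{\bar m\bar k}}\ge\frac{\delta_*}{16\sqrt2},$$

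which completes the proof of Theorem 2. ∎

### B.3 Proof of Proposition 1

If $N\le q$, then $P_Y=I$ and the law of $P_X$ is the same in all models. Comparing $D=0$ with $D=p$ gives $\mathbf{Risk}_{\rm inv}=p/2$.

Let $N>q$ and put $\varepsilon=\sqrt{pN/(mk)}\le\sqrt2\,p$. Theorem 1 gives the upper bound. If $\varepsilon\le8k$, then $\delta_*\le\varepsilon\le8k\le8m$. The defining equation then gives $\delta_*\ge\varepsilon/9$, and Theorem 2 gives the lower bound.

Otherwise, $k\le p/4$ and $j=\lfloor\varepsilon/8\rfloor\in[1,p/4]$. For $r\in\{0,j\}$, consider the model in which $x$ and $y$ share $r$ coordinates and are otherwise independent. It has $D=r$.

The law of $(P_X,P_Y)$ is invariant under rotations of $\mathbb R^N$, and the eigenvalues $t_1,\dots,t_k$ determine the orbit. It therefore suffices to compare the laws of these eigenvalues. Given the shared columns, the residual spaces are independent uniform subspaces of a space of dimension $N-r$. So the $t_i$ are the eigenvalues of a $k\times k$ matrix beta variable $W$, whose density is proportional to

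$$\det(W)^{(m-k-1)/2}\det(I-W)^{(p-r-k-1)/2}$$

(Muirhead, 1982, §3.3). For real $r\in[0,j]$, this is an exponential family with log-partition function

$$\Psi(r)=\text{const}+\sum_{i=0}^{k-1}\Big[\log\Gamma\Big(\frac{p-r-i}2\Big)-\log\Gamma\Big(\frac{N-r-i}2\Big)\Big].$$

The two arguments are at least $p/4\ge1$ and $N/4$ respectively, and they differ by $m/2$. Since $|(\log\Gamma)'''(t)|\le3/t^2$ for $t\ge1$, we obtain $\Psi''\le6km/(pN)=6/\varepsilon^2$. The KL divergence between $r=0$ and $r=j$ is thus at most $3j^2/\varepsilon^2\le3/64$. Pinsker's and Le Cam's inequalities give $\mathbf{Risk}_{\rm inv}\ge j/4\ge\varepsilon/64$. ∎

## C Canonical spectrum analysis

In this appendix, constants may depend on $c$ in Assumption 2. We again use whitened coordinates with $R=[\operatorname{diag}(\rho),0]$.

Let $\widehat\rho_a$ be the sample canonical correlations. For $z\in(0,1/2]$, define the invariant statistics

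$$\phi_z=(1-z^2)\sum_a\frac{\widehat\rho_a^2}{1-z^2\widehat\rho_a^2},\qquad T_z=N-p-q+\phi_z,$$

$$m_z=m-z^2(q-\phi_z),\qquad k_z=k-z^2(p-\phi_z),\qquad w_z=\frac{z^2T_z^2}{m_zk_z}.$$

For a probability measure $\nu$ on $[0,1]$, let

$$F_z(\nu)=\frac{T_z}{m_zk_z}\left(\frac N{1-w_z}-p\int\frac{\rho^2\,d\nu(\rho)}{1-w_z\rho^2}\right)-\frac1{1-z^2}. \tag{6}$$

**Lemma 7.** On the event in Assumption 2(ii), we have $m_z,k_z>0$ and $w_z<1$. Under Assumption 2, for each fixed $z$,

$$F_z(\mu)=o_P(1). \tag{7}$$

*Proof.* We use a leave-one-out argument. Set

$$\Lambda=\begin{pmatrix}1&z\\z&1\end{pmatrix},\qquad h_i=\begin{pmatrix}x_i&0\\0&y_i\end{pmatrix},\qquad G=\Big(\sum_ih_i\Lambda h_i^\top\Big)^{-1},$$

and let $G_i$ omit the $i$th summand. For fixed matrices $A$ and $\Gamma$, define the linear maps $\mathcal K(A)=\mathbb E[h_1^\top Ah_1]$ and $\mathcal S(\Gamma)=\mathbb E[h_1\Gamma h_1^\top]$. They preserve positive semidefiniteness, and they satisfy $\mathcal S(I)=I$ and $\operatorname{tr}(\Gamma\mathcal K(A))=\operatorname{tr}(A\mathcal S(\Gamma))$.

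Let $\mathcal E_i$ be the event that the singular value bounds hold with row $i$ deleted. It is independent of that row. We work on $\bigcap_i\mathcal E_i$. There $\|G\|$ and $\|G_i\|$ are $O(1/N)$, and $G-G_i$ has rank at most two. Hence $\mathcal K(A(G-G_i))=O(1/N)$ whenever $\|A\|=O(1)$.

Suppose $A_i$ is a function of the rows other than $i$, with $\|A_i\|=O(1/N)$ on $\mathcal E_i$. Assumption 2(i) and Markov's inequality give

$$\frac1N\sum_i\|h_i^\top A_ih_i-\mathcal K(A_i)\|=o_P(1). \tag{8}$$

Put $\Gamma_i=(\Lambda^{-1}+h_i^\top G_ih_i)^{-1}$, so that $0\prec\Gamma_i\preceq\Lambda$. The Woodbury identity gives

$$Gh_i\Lambda=G_ih_i\Gamma_i,\qquad \Gamma_i=\Lambda-\Lambda h_i^\top Gh_i\Lambda .$$

The matrix $\sum_ih_i^\top Gh_i$ is invariant, so we may compute it in sample canonical coordinates. Writing $\psi=\phi_z/(1-z^2)$, its diagonal entries are $p+z^2\psi$ and $q+z^2\psi$, and its off-diagonal entry is $-z\psi$. It follows that

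$$\widehat\Gamma:=\frac1N\sum_i\Gamma_i=\frac1N\begin{pmatrix}m_z&zT_z\\zT_z&k_z\end{pmatrix}.$$

This matrix is positive definite, which proves the first claim.

Let $\bar\Gamma=(\Lambda^{-1}+\mathcal K(G))^{-1}$, and define $\bar\Gamma_i$ in the same way from $G_i$. These matrices and their inverses are bounded, and $\bar\Gamma-\bar\Gamma_i=O(1/N)$. Taking $A_i=G_i$ in (8) gives $\frac1N\sum_i\|\Gamma_i-\bar\Gamma\|=o_P(1)$. In particular, $\widehat\Gamma=\bar\Gamma+o_P(1)$.

Write $\mathcal K(A)_{12}=\operatorname{tr}(J_0A)$, where $\|J_0\|\le1$. Put $J=\mathcal S(\bar\Gamma)^{-1}J_0$ and $J_i=\mathcal S(\bar\Gamma_i)^{-1}J_0$, so that $\|J-J_i\|=O(1/N)$. From $I=\sum_iG_ih_i\Gamma_ih_i^\top$, we obtain

$$
\frac{\operatorname{tr}J}N=\frac1N\sum_i\operatorname{tr}(\Gamma_ih_i^\top JG_ih_i)
=\operatorname{tr}\big(\bar\Gamma\,\mathcal K(JG)\big)+o_P(1)
=\mathcal K(G)_{12}+o_P(1).
$$

In the middle step, replacing $J$ with $J_i$ costs $O(N^{-3})\sum_i\|h_i\|_F^2=o_P(1)$. We then apply (8) with $A_i=J_iG_i$, and replace $\Gamma_i,J_i,G_i$ with $\bar\Gamma,J,G$.

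Now $\mathcal K(G)=\bar\Gamma^{-1}-\Lambda^{-1}$, and $\mathcal S(\bar\Gamma)$ has one $2\times2$ block for each $\rho_a$. The last display therefore reads

$$-\frac1N\sum_a\frac{\bar\Gamma_{12}\rho_a^2}{\bar\Gamma_{11}\bar\Gamma_{22}-\bar\Gamma_{12}^2\rho_a^2}=-\frac{\bar\Gamma_{12}}{\det\bar\Gamma}+\frac z{1-z^2}+o_P(1).$$

All denominators are bounded away from zero. Replacing $\bar\Gamma$ with $\widehat\Gamma$ and dividing by $z$ gives (7). ∎

*Proof of Theorem 3.* Deterministically, $m_z,k_z,T_z$ differ from $m,k,T$ by $O(z^2N)$. For small $z$, this gives $w_z=O(z^2)$ and

$$F_z(\mu)=T/T_0-1+O(z^2).$$

Let $N\to\infty$ and then $z\to0$. By Lemma 7, $T/T_0\to1$ in probability, and (4) proves the first claim. In particular, $T\asymp N$ with probability tending to one. On that event, $T_z\asymp N$ and $w_z\asymp z^2$ for all $z$ below a constant.

Define $\widehat\mu$ as a minimizer of

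$$\sum_{l\ge1}2^{-l}\min\{1,|F_{2^{-l}}(\nu)|\}$$

over probability measures $\nu$ on $[0,1]$. The objective is continuous on this compact set whenever $m_z,k_z>0$ and $w_z<1$ for all these $z$. Otherwise, set $\widehat\mu=\delta_0$.

By Lemma 7, the objective tends to zero in probability at $\mu$, and hence also at $\widehat\mu$. Subtracting the two instances of (6), for every large fixed $l$,

$$\int\frac{\rho^2}{1-w_{2^{-l}}\rho^2}\,d(\widehat\mu-\mu)=o_P(1).$$

From any subsequence, extract one along which these convergences hold almost surely and the bounds on $w_z$ hold eventually almost surely. Fix such an outcome. Consider any further subsequence on which $\widehat\mu\to\nu_1$, $\mu\to\nu_2$, and $w_{2^{-l}}\to\omega_l$ for every large $l$. Then $\omega_l\asymp4^{-l}$, and the analytic function

$$w\mapsto\int\frac{\rho^2}{1-w\rho^2}\,d(\nu_1-\nu_2),\qquad |w|<1,$$

vanishes at points accumulating at zero. It therefore vanishes identically. Thus $\nu_1$ and $\nu_2$ have the same even moments and coincide on $[0,1]$. By compactness, the Wasserstein distance tends to zero almost surely along the extracted subsequence. This proves convergence in probability. ∎

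*Proof of Corollary 1.* The lower bound is (5). For the upper bound, discard any samples beyond the first $2q$, which leaves $L$ unchanged. If $N\le p/2$, then $L\ge p$ and the constant estimator suffices.

Otherwise, fix $\epsilon\in(0,1/4)$ and put $j=\lceil\epsilon p\rceil$. Keep $p'=\min\{p,N-j\}$ and $q'=\min\{q,N-j\}$ coordinates. The retained Gaussian features satisfy Assumption 2, with $c$ depending only on $\epsilon$ and the bound on $q/p$. Estimate $D_f$ by $p'\int f\,d\widehat\mu+L/2$.

Theorem 3 applies along every sequence of models and sample sizes, so its conclusion is uniform. Since $f$ is bounded and uniformly continuous, Lemma 3 bounds the risk by $L/2+2j+o(p)$. Take the better of this estimator and the constant $p/2$, and let $\epsilon\to0$. ∎
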